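# Buffers, impatience and the throughput of regulated matching systems with many identical classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much throughput an instantaneous matching system loses when the number $K$ of classes in each match is large. The classes are statistically identical, with Poisson arrivals, exponential patience times and finite buffers. The heavy-traffic limit is taken before $K\to\infty$. For scaled arrival rate $\lambda_0$, buffer $b$ and reneging rate $\delta$, the steady-state loss has the form $(\lambda_0/2b)\,u_K(D)$, where $D=\delta b^2/\lambda_0$. We show that, to first order, enlarging the buffers stops helping at $D=\log K$. For $D=o(\log K)$ we prove
$$u_K(D)=\log K+D+\log\int_0^{\log\log K}e^{-Dt/\log K}\,dt+o(1).$$
The third term is missed if the queues are treated as independent, and impatience suppresses it. Up to $o(1)$, it equals $\log\log\log K$ under weak reneging and crosses over to $\log(D^{-1}\log K)$ when $D$ is of order $\log K/\log\log K$.

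## 1. Introduction

An assembled product, like any event that needs one participant of each of $K$ types, must wait for its scarcest ingredient. Meanwhile the other classes accumulate, and their agents are lost in two ways: they find a full buffer, or they run out of patience. Xie and Figueroa-López [1] introduced a Markovian matching model with both kinds of loss, extending the model without buffers in [2]. They studied its diffusion approximation for fixed $K$.

In this article we ask how the two kinds of loss combine when $K$ is large. For identical classes we obtain three results.

- First, the diffusion-scaled loss of throughput converges in steady state, and its limit has a variational description (Proposition 1).
- Second, as $K\to\infty$ the limit is asymptotic to $\lambda_0\log K/(2b)+\delta b/2$ up to the critical buffer $b_c=(\lambda_0\log K/\delta)^{1/2}$. Beyond $b_c$ it does not depend on $b$ to first order (Theorem 1).
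- Third, and mainly, we expand the loss through the constant term in the whole range $\delta b^2/\lambda_0=o(\log K)$ (Theorem 2). The dependence among the queues produces an unbounded correction, and we find explicitly how reneging damps it.

Assembly-like queues go back to Harrison [3]. For finite buffers without reneging, bounds and approximations are given in [4, 5, 6]. The question of whether fork-join networks with blocking retain positive throughput as they grow is studied in [7]. The closest second-order analysis for many components that we know is that of Meijer, Schol, van Jaarsveld, Vlasiou and Zwart [8]. Their Brownian queues have neither blocking nor reneging, and are independent given the demand. Here the extreme queue acts back on all the others, and this feedback causes the correction.

Several ideas in the proof come from elsewhere. Path formulas for networks with blocking are classical [9]. A discrete version of our path problem, with a constant switching cost, describes ground states of the random field Potts chain, studied numerically in [10]. Iterated logarithms caused by a barely divergent mean occur in the exactly solvable front of Brunet and Derrida [11]; see also Comets, Quastel and Ramírez [12]. We have no exact solution to use. Instead we adapt the fractional moment method for directed polymers [13] and the block method of Pickands [14]. The weak convergence theorem of [1] is not used.

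Section 2 describes the model and a pathwise inequality. Section 3 passes to heavy traffic. Section 4 states and proves the results for large $K$.

**Notation.** We write $f(s,t)=f(t)-f(s)$ and $\langle y\rangle=K^{-1}\sum_i y_i$. Operations on vectors act coordinatewise, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The processes $B_1,\dots,B_K$ are independent standard Brownian motions. Throughout,
$$\ell=\log K,\qquad h=\log\log K.$$
The maximum $Z_K$ of $K$ independent standard normal variables satisfies $\|Z_K-\sqrt{2\ell}\|_2=O(h/\sqrt\ell)$, by convergence of moments in the Gumbel limit theorem [15].

## 2. Basic Model

Each of $K\ge2$ classes arrives according to its own Poisson process. An arrival that finds its buffer full is blocked. Each waiting agent abandons after an exponential time. All these primitives are independent, and all classes have the same parameters. As soon as every class is present, one agent of each class leaves. Thus
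$$Q_i(t)=Q_i(0)+A_i(t)-L_i(t)-G_i(t)-R(t),\qquad \min_iQ_i(t)=0,\tag{1}$$
where $A_i$, $L_i$, $G_i$ and $R$ count arrivals, blocked agents, abandonments and matches.

A *route* on $[0,t]$ consists of times $0=t_0<\dots<t_r=t$ and a class $i_k$ for each *segment* $[t_{k-1},t_k]$. For a right-continuous $f=(f_1,\dots,f_K)$ with left limits and a positive continuous function $\gamma$, put
$$\Psi_t(f,\gamma)=\sup_{\text{routes}}\ \sum_{k=1}^r\big(f_{i_k}(t_{k-1},t_k)-\gamma(t_{k-1})\big).$$
Merging adjacent segments of the same class increases the sum. We may therefore require consecutive classes to differ.

**Lemma 1.** *Suppose that $q_i=q_i(0)-f_i-l_i+z$, where $f_i,l_i,z$ vanish at $0$, that $0\le q_i\le\gamma$, and that $\min_iq_i\equiv0$. Suppose also that each $l_i$ is a nondecreasing right-continuous step function that jumps only at times when $q_i=\gamma$. Then, for $t>0$,*
$$\Psi_t(f,\gamma)\le z(t)\le\Psi_t(f,\gamma)+\gamma(0).$$

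*Proof.* For every $i$ and $s<t$,
$$z(s,t)=f_i(s,t)+l_i(s,t)+q_i(t)-q_i(s)\ge f_i(s,t)-\gamma(s).$$
Summing along a route gives the first inequality.

For the second, choose $i$ with $q_i(t)=0$. If $l_i$ has no jump in $(0,t]$, then $z(t)\le f_i(t)$. Otherwise its last jump occurs at some $s<t$, and $z(s,t)=f_i(s,t)-\gamma(s)$. Repeat the construction from $s$. It ends after finitely many steps and gives a route of value at least $z(t)-\gamma(0)$. ∎

## 3. Asymptotic Framework

Fix $K$. In the $n$th system each class has arrival rate $\lambda^n$, reneging rate $\delta^n\ge0$ and integer buffer $b^n$.

**Assumption 1** (Buffers). $b^n/\sqrt n\to b\in(0,\infty)$.

**Assumption 2** (Heavy traffic). $\lambda^n/n\to\lambda_0\in(0,\infty)$ and $\delta^n\to\delta\in[0,\infty)$.

The queue length process is a finite irreducible Markov chain. Let $\vartheta^n$ be its stationary rate of matches. Then $\lambda^n-\vartheta^n$ is the rate at which each class loses agents through blocking and reneging together. Define
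$$I(t)=\int_0^te^{\delta r}dr,\qquad F_i(t)=\sqrt{\lambda_0}\int_0^te^{\delta r}dB_i(r),\qquad\gamma(t)=be^{\delta t}.$$

**Proposition 1.** *Under Assumptions 1–2, the limit $v_K=\lim_n(\lambda^n-\vartheta^n)/\sqrt n$ exists, and for every $t>0$,*
$$E\Psi_t(F,\gamma)\le I(t)\,v_K\le E\Psi_t(F,\gamma)+b.\tag{2}$$
*It is nonincreasing in $b$. Moreover,*
$$v_K=\frac{\lambda_0}{2b}\,u_K(D),\qquad D=\frac{\delta b^2}{\lambda_0},$$
*for a continuous function $u_K$ on $[0,\infty)$.*

*Proof.* Start the chain in stationarity and multiply (1) by $n^{-1/2}e^{\delta^nt}$. After integration by parts, Lemma 1 applies with $\gamma^n(t)=n^{-1/2}b^ne^{\delta^nt}$ and
$$F_i^n(t)=\frac1{\sqrt n}\int_0^te^{\delta^nr}\big(\lambda^ndr-dA_i^n+dG_i^n-\delta^nQ_i^n\,dr\big),$$
$$z^n(t)=\frac1{\sqrt n}\int_0^te^{\delta^nr}\big(\lambda^ndr-dR^n\big).$$
Each $F_i^n$ is a martingale whose abandonment part has predictable quadratic variation $O(n^{-1/2})$. Hence $F^n\Rightarrow F$.

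Write $\mathrm{Var}_3$ for the 3-variation norm on $[0,t]$. Since $y-c\le|y|^3/c^2$ for $c>0$,
$$f_1(0,t)-\gamma(0)\le\Psi_t(f,\gamma)\le\Big(\min_{[0,t]}\gamma\Big)^{-2}\sum_i\mathrm{Var}_3(f_i)^3.\tag{3}$$
Lépingle's inequality [16] gives $\|\mathrm{Var}_3(N)\|_6\le C\|N(t)\|_6$ for every martingale $N$. The $F_i^n$ have uniformly bounded jumps and predictable quadratic variations, so their sixth moments are bounded. Thus $\Psi_t(F^n,\gamma^n)$ is bounded in $L^2$.

If $f'$ and $\gamma'$ are uniformly within a small $\epsilon$ of $f$ and $\gamma$, then $\Psi_t(f',\gamma')$ lies between $\Psi_t(f,\gamma+3\epsilon)$ and $\Psi_t(f,\gamma-3\epsilon)$. Almost surely, $y\mapsto\Psi_t(F,\gamma+y)$ is convex and finite near $0$, hence continuous there. It follows that $E\Psi_t(F^n,\gamma^n)\to E\Psi_t(F,\gamma)$.

By Lemma 1, both the upper and the lower limit of $(\lambda^n-\vartheta^n)/\sqrt n$ satisfy (2). Letting $t\to\infty$ shows that they agree. Monotonicity in $b$ follows from (2), and the form of $v_K$ follows by Brownian scaling. The preceding continuity argument also shows that $E\Psi_t(F,\gamma)/I(t)$ is continuous in $\delta$. It is within $b/t$ of $v_K$, so $u_K$ is continuous. ∎

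## 4. Asymptotic analysis

We now let $K\to\infty$.

**Theorem 1.** *Uniformly in $\lambda_0,b>0$ and $\delta\ge0$,*
$$v_K\sim\min_{0<y\le b}\Big(\frac{\lambda_0\ell}{2y}+\frac{\delta y}2\Big)=\begin{cases}\dfrac{\lambda_0\ell}{2b}+\dfrac{\delta b}2,&D\le\ell,\\[2mm]\sqrt{\lambda_0\delta\ell},&D\ge\ell.\end{cases}$$

**Theorem 2.** *Let $D=D_K\ge0$ satisfy $D_K/\log K\to0$. Then*
$$u_K(D)=\ell+D+\log S+o(1),\qquad S=\int_0^he^{-Dt/\ell}\,dt.$$
*In particular, for fixed $\lambda_0$, $b$ and $\delta$,*
$$v_K=\frac{\lambda_0}{2b}\big(\log K+\log\log\log K\big)+\frac{\delta b}2+o(1).$$
*If instead $D/\ell\to0$ and $Dh/\ell\to\infty$, then $u_K(D)=\ell+D+\log(\ell/D)+o(1)$.*

*Proof of Theorem 1.* By scaling take $\lambda_0=1$. In law, $F(t)=B(\tau(t))$ with $\tau=I+\delta I^2/2$. Use routes with one segment in (2) and put $r=1/I(t)$. This gives
$$v_K\ge\sup_{r>0}\Big(EZ_K\sqrt{r+\delta/2}-br\Big)=\min_{0<y\le b}\Big(\frac{(EZ_K)^2}{4y}+\frac{\delta y}2\Big),$$
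which is the required lower bound.

For the upper bound, monotonicity in $b$ lets us assume $D\le\ell$. Scale so that $b=1$, and take $t$ with $I(t)=1$. Then $\tau(t)\le\ell$. Put
$$Z=\max_i\sup_{0\le r\le r'\le\ell}\frac{B_i(r,r')}{\sqrt{(r'-r)\vee\ell^{-2}}}.$$
For each $i$ this is the supremum of a centered Gaussian field with variance at most one. Its mean is $O(\sqrt h)$ by Dudley's entropy bound, and it exceeds its mean by $y$ with probability at most $e^{-y^2/2}$ (see [17]). A union bound gives $EZ^2\le(2+o(1))\ell$ and $P(Z>\ell)\le e^{-\ell^2/3}$.

On a given segment, let $\bar\gamma\ge1$ be the average of the endpoint values of $\gamma=1+\delta I$. The increments over the segment satisfy $\Delta\tau=\bar\gamma\Delta I$. If $Z\le\ell$, the segment gains at most
$$\max(1,Z\sqrt{\Delta\tau})\le\bar\gamma+Z^2\Delta I/4,$$
and it costs $\bar\gamma-\delta\Delta I/2$. Hence $\Psi_t\le Z^2/4+\delta/2$ on this event. The event $Z>\ell$ contributes $o(1)$ to $E\Psi_t^+$, by (3) and the Cauchy–Schwarz inequality. Now apply (2). ∎

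*Proof of Theorem 2.* Step 1 restates the problem in terms of Ornstein–Uhlenbeck processes. Steps 2–4 prove the upper bound, and Steps 5–6 prove the lower bound.

Fix $\varepsilon\in(0,1)$. Positive constants $c,C$ may depend on $\varepsilon$. Inequalities are asserted for large $K$, uniformly in the initial vectors considered.

***Step 1. Reduction and elementary estimates.*** By continuity of $u_K$ we may assume $D>0$. Put
$$x=\ell+D+\log S\pm\varepsilon,$$
with the plus sign for the upper bound and the minus sign for the lower bound. We compute $u_K(D)$ using the parameters $\lambda_0=1$, $b=x$ and $\delta=D/x^2$, so that $u_K(D)=2xv_K$. Define $\mu,\kappa,T$ by
$$\mu=2\delta x,\qquad\kappa=1-\mu=e^{-\delta T}.$$
Let $w\sim\sqrt\ell$, to be specified, and put $V_0=Sw$. Then
$$\mu\to0,\qquad\delta w^2\to0,\qquad T\sim2\ell,\qquad 2\int_0^{h/2}e^{-\mu z}dz\sim S\to\infty.\tag{4}$$

Let $W_i(t)=B_i(t)-t/2$. Give each route a *height* as follows. The height starts at $0$ and drops by $x$ at the start of every segment, including the first. On a segment of class $i$ it follows
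$$dY=dW_i-\delta Y\,dt.\tag{5}$$
The supremum of the final heights is $M(t)=e^{-\delta t}(\Psi_t(F,\gamma)-I(t)/2)$. Therefore (2) becomes
$$EM(t)\le(1-e^{-\delta t})\,\frac{u_K(D)-x}{\mu}\le EM(t)+xe^{-\delta t}.\tag{6}$$

Adding $z$ to a height adds $ze^{-\delta r}$ to it $r$ time units later. We call this the *shift rule*. We also use the coordinate $\zeta=\text{height}+x$. Just after a change of class, $\zeta$ equals the height just before the change. On class $j$ it follows
$$d\zeta=d\hat W_j-\delta\zeta\,dt,\qquad\hat W_j(t)=B_j(t)-\kappa t/2.\tag{7}$$

Let $p_t$ be the transition density of (5), and let $\phi(y)=e^{y+\delta y^2}$. Reversibility and direct substitution give
$$p_t(y,z)=\frac{\phi(y)}{\phi(z)}\,p_t(z,y),\qquad K\phi(\zeta-x)=\frac{e^{\mp\varepsilon}}S\,e^{\kappa\zeta+\delta\zeta^2}.\tag{8}$$
Suppose $|t-T|\le2h^2w$. Then $p_t(z,\cdot)$ is Gaussian, with variance $(2+o(1))w^2$ and mean $ze^{-\delta t}-x-(1+o(1))(t-T)/2$. In particular $p_t\le1/w$. Let $g$ be the $N(0,2)$ density. Uniformly for such $t$, for $|z|\le h^5$ and for $\zeta=O(w)$,
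$$w\,p_t(z,\zeta-x)=g\Big(\frac\zeta w+\frac{t-T}{2w}\Big)+o(1)\,e^{-2|t-T|/w}.\tag{9}$$

Finally, let $W,W'$ be independent copies of $W_1$. Then
$$1+\frac s2\le E\sup_{r\le s}e^{W(r)}\le2+\frac s2,\qquad1+s\le E\sup_{r\le s}e^{W(r)+W'(r,s)}\le2+s.\tag{10}$$
Indeed, changing measure at each passage time shows that the first expectation is $1+E\sup_{r\le s}(B_1(r)+r/2)$. By time reversal, this supremum exceeds its endpoint value by a variable stochastically dominated by a unit exponential. Tilting by $e^{W'(s)}$ turns the second expectation into the first, with $2s$ in place of $s$. Note also that $\kappa\hat W_j(\cdot)$ has the law of $W(\kappa^2\,\cdot)$.

***Step 2. A contraction estimate implies the upper bound.*** For $\zeta\in\mathbb R^K$ set
$$V=V_1+V_2,\qquad V_1(\zeta)=\langle e^{\kappa\zeta}\rangle,\qquad V_2(\zeta)=e^{-w}\langle e^{2\kappa\zeta}\rangle^{1/2}.$$
This function is increasing. It satisfies $V(\zeta\vee\zeta')\le V(\zeta)+V(\zeta')$, and $V(\zeta+z)=e^{\kappa z}V(\zeta)$ for real $z$.

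Given $\zeta$, let $Y_i$ solve (5) with $Y_i(0)=\zeta_i-x$. For $a\in\{0,w,2w,\dots\}$, consider all continuations that follow some $Y_i$ until time $a$ and change class at least once in the *window* $[a,a+w)$. Let $(\mathcal T_a\zeta)_j-x$ be the supremum of the heights at time $a+w$ of those that end on class $j$.

Steps 3–4 show that, for a suitable $w$ and a fixed $\alpha\in(1/2,1)$,
$$\sum_{a\le\delta^{-2}}EV(\mathcal T_a\zeta)^\alpha\le e^{-\varepsilon/2}\big(V(\zeta)\vee V_0\big)^\alpha,\tag{11}$$
$$\sum_{a\le\delta^{-2}}Ee^{\alpha\kappa\max_iY_i(a)}\le C\Big(\frac{V(\zeta)}{V_0}\vee1\Big)^\alpha.\tag{12}$$

Assume these for now. Let $\zeta^{(n)}_j-x$ be the supremum of the heights at time $(n+1)w$ of routes whose last segment has class $j$ and starts in $[nw,(n+1)w)$. Classify these routes by the last earlier window in which a segment starts. For $n\ge1$ this gives
$$\zeta^{(n)}\le\max_{m<n}\mathcal T_{(n-m-1)w}\,\zeta^{(m)}.$$
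The $m$th operator uses the noise after time $(m+1)w$, which is independent of $\zeta^{(m)}$.

Put $e_n=E(V(\zeta^{(n)})/V_0)^\alpha$ and $n_*=\lfloor\delta^{-2}/w\rfloor$. Step 3 also shows that $e_0\le1$. By (11) and induction, the $e_n$ with $n<n_*$ are finite, and
$$\sum_{n<n_*}e_n\le1+e^{-\varepsilon/2}\sum_{n<n_*}(e_n+1).$$
Hence $\sum_{n<n_*}e_n\le Cn_*$.

Next classify the routes on $[0,nw]$ by the window in which their last segment starts. Then (12) gives
$$\sum_{n=1}^{n_*}Ee^{\alpha\kappa M(nw)}\le Cn_*.$$
By Jensen's inequality, $EM(nw)\le C$ for some $n\ge n_*/2$. At $t=nw$ we have $xe^{-\delta t}\to0$. Thus (6) yields
$$u_K(D)\le x+C\mu=\ell+D+\log S+\varepsilon+o(1).\tag{13}$$

***Step 3. Negligible terms in (11) and (12).*** By the shift rule it suffices to treat $V(\zeta)\le V_0$. After replacing $\zeta$ by $\zeta\vee0$, we may assume
$$\zeta\ge0,\qquad V(\zeta)\le V_0+2.$$

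For $t\ge0$ put $q=e^{-\delta t}$ and $d=d(t)=(q-\kappa)/\delta$. Let $\theta=1+1/w$ if $d>0$, and $\theta=1-1/w$ otherwise. The Gaussian moment generating function gives
$$\sum_iEe^{\theta Y_i(t)}=K\phi(-x)\langle e^{\theta q\zeta}\rangle\exp\Big(\frac{1-q^2}{4\delta w^2}-\frac{q|d|}{2w}-\frac{\delta d^2}4\Big).$$
Since $(1-q^2)/(4\delta)\le x-d/2$ and $q+\delta|d|\ge\kappa$, the exponent is at most $2-|d|/(3w)$.

If $d\le0$, then $\langle e^{\theta q\zeta}\rangle\le2V_0$. If $d>0$, write $\theta q=\kappa(1+r)$, where $r=(\delta d+q/w)/\kappa\le1$. Hölder's inequality then gives $\langle e^{\theta q\zeta}\rangle\le4V_0^2e^{2rw}$, and $2rw\le3+o(d/w)$ by (4). In both cases,
$$\sum_iEe^{\theta Y_i(t)}\le\ell^2e^{-|d(t)|/(4w)}.$$

Up to a constant factor, the same bound holds with $Y_i(t)$ replaced by $\sup_{0\le r\le1}e^{\delta r}Y_i(t+r)$. This is because the difference is independent of $Y_i(t)$ and has bounded exponential moments. Define
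$$H_a=\max_i\sup_{a\le t\le a+w}\Big(Y_i(t)\vee\tfrac34Y_i(t)\Big).$$
Cover the window by unit intervals and apply Jensen's inequality on each. We obtain
$$Ee^{\sqrt\alpha\,\kappa H_a}\le C\ell^3e^{-c|d(a)|/w}.\tag{14}$$
Here $|d(a)|\ge\frac12\min(|a-T|,1/\delta)$, and $1/(\delta w)\ge\delta^{-1/2}\ge\sqrt\ell$. So, for each fixed $c>0$, the sum $\sum_{a\le\delta^{-2}}e^{-c|d(a)|/w}$ is bounded. Its part with $|a-T|>h^2w$ is smaller than every negative power of $\ell$.

*One change of class.* Put $\omega_j=\sup_{a\le t\le a+w}\hat W_j(t,a+w)$. A solution of (7) started at $0$ within the window ends at or below $\omega_j$, as one sees from its last nonpositive time. A continuation with exactly one change therefore ends with $\zeta$-coordinate at most $H_a+\omega_j$.

By (10) and Doob's inequality, $Ee^{\kappa\omega_j}\le w$ and $Ee^{2\kappa\omega_j}\le4e^w$. The averages over $j$ deviate from their means by at most $K^{-1/2}e^{O(w)}=o(1)$ in each fixed $L^p$, by the Marcinkiewicz–Zygmund inequality. Hence, for fixed $p$,
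$$\|V_1(\omega)\|_p\le Cw,\qquad\|V_2(\omega)\|_p\le Ce^{-w/2}.\tag{15}$$

*Several changes of class.* Starting from $a$, mark each successive time at which one of the processes $\int e^{-\delta(a+w-t)}dW_i(t)$ has moved by $x/20$ since the previous mark. Let $N$ be the number of marks in the window. The Gaussian tail bound and the strong Markov property give
$$P(N\ge n)\le\big(4Ke^{-cx^2/w}\big)^n\le e^{-n\ell^{5/4}}.$$
Measured at the end of the window, a continuation with $r\ge2$ changes gains at most $(r+1+N)x/10$ and pays at least $9rx/10$. Its final $\zeta$-coordinate is therefore at most $H_a+(N-5)x/10$. For fixed $p$,
$$\|e^{\kappa(N-5)x/10}\|_p\le K^{-1/3}.\tag{16}$$
The same reasoning in the first window gives $\zeta_j^{(0)}\le\omega_j\vee((N-5)x/10)$. Since $w=o(V_0)$, this proves $e_0\le1$.

Combine (14)–(16) by Hölder's inequality, with exponent $1/\sqrt\alpha$ on the factor $e^{\alpha\kappa H_a}$. The following then contribute $o(1)$ in total to (11) and (12):

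- all windows with $|a-T|>h^2w$;
- all continuations with two or more changes;
- all terms involving $V_2$.

***Step 4. The main term.*** Fix an integer $s$ with $(1+3/s)e^{-\varepsilon}<e^{-3\varepsilon/4}$, and take $w=s\lceil\sqrt\ell/s\rceil$. In this step only windows with $k:=|a-T|/w\le h^2$ are considered.

The bound on $V_2$ gives $\zeta_i\le x$. If $\zeta_i>4w$, it follows that $\kappa\zeta_i+\delta\zeta_i^2\le2\kappa\zeta_i-3w$. By (4) and (8),
$$\sum_{\zeta_i>4w}\phi(\zeta_i-x)\le e^{-w/2},\qquad\sum_{\zeta_i\le4w}\phi(\zeta_i-x)\le(e^{-\varepsilon}+o(1))w.$$
Define
$$\rho(t)=\sup_ze^{-|z|/h^2}\sum_i\phi(\zeta_i-x)\,p_t(z,\zeta_i-x).$$
By (8),
$$\sum_iP(Y_i(t)\in dz)\le\rho(t)\,e^{-z+|z|/h^2}dz.\tag{17}$$
For $t$ in the window, the values $|z|>h^5$ and the classes with $\zeta_i>4w$ contribute $o(e^{-2k})$ to $\rho(t)$. The rest is given by (9). Thus $\rho(t)\le C_0e^{-2k}$, with an absolute constant $C_0$. Integrating the tail bound from (17) above the level $-k$ gives $Ee^{\alpha\kappa\max_iY_i(a)}\le Ce^{-k/3}$. This proves (12).

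Now put
$$m_a=\frac{s+3}{2w}\sum_{t\in s\mathbb Z\cap[a,a+w)}\rho(t).$$
Then $m_a\le2C_0e^{-2k}$, and a Riemann sum in (9) gives $\sum_am_a\le(1+3/s)e^{-\varepsilon}+o(1)$. Because $C_0$ is absolute, we can fix $\alpha<1$ so close to one that
$$\sum_am_a^\alpha\le e^{-2\varepsilon/3}.\tag{18}$$

While a solution of (7) is above $-k$, its drift term $-\delta\zeta$ is at most $\delta k$, and $\delta kw=o(1)$. Consider its last visit, if any, to $(-\infty,-k]$. This shows that, for continuations with one change, $V_1$ is at most $1+o(1)$ times
$$e^{-\kappa k}V_1(\omega)+\sum_i\ \sum_{t\in s\mathbb Z\cap[a,a+w)}U_{it},\tag{19}$$
where
$$U_{it}=\frac1K\sum_{j\ne i}\ \sup_{t\le r\le t+s}\mathbf 1_{[Y_i(r)>-k]}\,e^{\kappa(Y_i(r)+\hat W_j(r,a+w))}.$$

Given $Y_i(t)=z$, the process $Y_i(t+r)-ze^{-\delta r}$ solves (5) from $0$. The increment of $\hat W_j$ after $t+s$ contributes an independent factor of mean one. Since $s$ is fixed and $\delta,\mu\to0$, dominated convergence and (10) give
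$$E[U_{it}\mid Y_i(t)=z]\le\begin{cases}(s+3)e^{\kappa z},&z\ge0,\\ Ce^{k+3z/2},&z<0.\end{cases}$$
The second line uses $\mathbf 1_{[Y>-k]}\le e^{Y+k}$. Split (19) according to $Y_i(t)$ and use (17).

- The first term of (19), together with the terms having $Y_i(t)<0$, has mean at most $Cwe^{-k/2}$.
- The terms having $0\le Y_i(t)\le h/2$ have total mean at most $(1+o(1))m_aV_0$, by (4).
- For the remaining terms, the conditional Jensen inequality and $e^{h/2}\sim w$ give
$$\sum_{i,t}E[U_{it}^\alpha;\,Y_i(t)>h/2]\le Cwe^{-2k}\int_{h/2}^\infty e^{-(1-\alpha-h^{-2})z}dz\le Cw^\alpha e^{-2k}.$$

By subadditivity and concavity of $y\mapsto y^\alpha$, the left side of (11) is at most
$$(1+o(1))V_0^\alpha\sum_am_a^\alpha+Cw^\alpha.$$
Since $w=o(V_0)$, (18) proves (11). Thus (13) holds.

***Step 5. One period of the lower bound.*** From now on $x=\ell+D+\log S-\varepsilon$, $w=\sqrt\ell$ and $\eta=\varepsilon/5$. The symbols $\rho$ and $s$ will be redefined.

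Let $\chi(\xi)=(1-\xi^2/\Lambda^2)^+$ with $\Lambda\ge1$. On $[-\Lambda,\Lambda]$, the convolution $\chi*g$ is at least $\chi-2/\Lambda^2$, and also at least an absolute constant times $1/\Lambda$. We can therefore fix $\Lambda$ so that $\chi*g\ge(1-\eta)\chi$. Put
$$\Phi(z)=e^{\kappa z}\chi(z/w-\Lambda),\qquad\Phi(-\infty)=0.$$
Then $0\le\Phi\le e^{2\Lambda w}=K^{o(1)}$. Call $\zeta$ *good* if $\zeta\ge\tilde\zeta$ for some $\tilde\zeta\in[-\infty,\infty)^K$ with $\langle\Phi(\tilde\zeta)\rangle\ge V_0$.

**Claim.** *Start from heights $\zeta-x$ at time $0$, with $\zeta$ good. Let $\zeta_j'-x$ be the supremum of the heights reachable on class $j$ at time $T$. Then $\zeta'-\eta$ is good with probability at least $1-\ell^{-\eta/4}$.*

Lower some coordinates, and discard others by setting them to $-\infty$. We may then assume that the remaining classes have $\xi_i:=\zeta_i/w-\Lambda\in[-\Lambda,\Lambda]$ and
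$$K^{-1}\sum_ie^{\kappa\zeta_i}(\chi*g)(\xi_i)=(1-\eta+o(1))V_0.$$
Let $Y_i$ solve (5) from $\zeta_i-x$. For $t\in[T-4\Lambda w,T]$ put
$$\xi(t)=\frac{T-t}{2w}-\Lambda,\qquad\rho(t)=\frac1w\sum_i\phi(\zeta_i-x)\,g(\xi_i-\xi(t)).$$
By (8) and (9), we have $c\le\rho\le C$ and
$$\sum_iP(Y_i(t)\in dz)=(1+o(1))\rho(t)e^{-z}dz\qquad(|z|\le h),\tag{20}$$
$$\int_{T-4\Lambda w}^T\chi(\xi(t))\rho(t)\,dt=\big(2e^\varepsilon(1-\eta)+o(1)\big)w.\tag{21}$$

*(a) Selecting classes to leave.* Let $s=\sqrt S$. Then $s\to\infty$, $s\le\sqrt h$ and $\mu s\to0$. Let $t$ run over a grid of spacing $s+\sqrt s$ in $[T-4\Lambda w,T-s]$. Define
$$\psi(z)=e^{\kappa z}\mathbf 1_{[s\le z\le(1-\eta)h/2]},\qquad J_t=\max_i\psi(Y_i(t)),$$
and let $i(t)$ be the smallest maximizer. By (20), the expected number of classes with $\psi(Y_i(t))>0$ is $o(1)$. Independence and (4) therefore give
$$(1-\eta-o(1))\,\rho(t)S/2\le EJ_t\le\sum_iE\psi(Y_i(t))\le CS.\tag{22}$$

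Let $\hat W$ be a new independent copy of $\hat W_1$, and let $E'$ integrate over it alone. Set
$$X_t=J_t\sup_{t\le r\le t+s}e^{\kappa(W_{i(t)}(t,r)+\hat W(r,T))}.$$
Write $\Gamma_t$ for the $E'$-mean of the supremum, so that $E'X_t=J_t\Gamma_t$. The variables $\Gamma_t\ge1$ are identically distributed. Each is independent of the past at time $t$ and is determined by time $t+s$. By (10) and $\mu s\to0$, we have $E\Gamma_t\sim s$. Also $E\Gamma_t^2\le e^{Cs}=\ell^{o(1)}$.

*(b) Concentration.* For deterministic weights $c_t\in[0,1]$ we claim that
$$\operatorname{Var}\Big(\sum_tc_tJ_t\Gamma_t\Big)\le\ell^{1-\eta/2+o(1)}.\tag{23}$$
For the martingale $\sum_tc_tJ_t(\Gamma_t-E\Gamma_t)$, this bound follows from (22) and $J_t\le\ell^{(1-\eta)/2}$.

For the remaining part, deleting class $i$ changes $\sum_tc_tJ_t$ by at most $\sum_t\psi(Y_i(t))$. A solution of (5) started below $h/2$ has, at lag $r\le4\Lambda w$, mean at most $h/2-r/3$ and variance at most $r$. Its expected number of later grid times above zero is thus $O(h)$. The Efron–Stein inequality [17] and the Markov property give
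$$\operatorname{Var}\Big(\sum_tc_tJ_t\Big)\le\sum_iE\Big(\sum_t\psi(Y_i(t))\Big)^2\le Ch\,\ell^{(1-\eta)/2}\,Sw.$$
This proves (23).

Apply Chebyshev's inequality with deviation $w=o(V_0)$, and use (21) and (22). With probability at least $1-\ell^{-\eta/3}$,
$$\sum_t\chi(\xi(t))E'X_t\ge\big(e^\varepsilon(1-\eta)^2-o(1)\big)V_0,\qquad\sum_tE'X_t\le CV_0.\tag{24}$$
Outside a further event of probability $O(1/\ell)$, each $W_{i(t)}$ with $J_t>0$ oscillates by at most $h$ on $[t,t+s]$. Work on the intersection of these events.

*(c) Passing from the sum to the maximum.* For grid times $t<t'$, the factor $e^{\kappa\hat W(t+s,t')}$ of $X_t$ is independent of the rest of $X_t$ and of $X_{t'}$. By the Cauchy–Schwarz inequality,
$$E'\sqrt{X_tX_{t'}}\le e^{-\kappa^2(t'-t-s)/8}\sqrt{E'X_t\,E'X_{t'}}.$$
The gaps $\sqrt s$ diverge, so (24) yields
$$E'\Big(\sum_tX_t-\max_tX_t\Big)\le\sum_{t<t'}E'\sqrt{X_tX_{t'}}=o(V_0).\tag{25}$$

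Let $\Omega$ be the event that $\hat W$ oscillates by at most $5\Lambda w$ on $[T-4\Lambda w,T]$. For $J_t>0$, tilt the law of $\hat W$ by $X_t/E'X_t$. It then has drift $-\kappa/2$ before $t$ and drift $\kappa/2$ after $t+s$. On $[t,t+s]$ the density is at most $e^{h+\operatorname{osc}\hat W}$, so the oscillation there is at most $h^2$ with probability $1-o(1)$. Consequently, with tilted probability $1-o(1)$ uniformly in $t$, the event $\Omega$ occurs and
$$(\kappa w)^{-1}\log X_t-\Lambda=\xi(t)+o(1).$$

Define $\hat\zeta[\hat W]=\kappa^{-1}\log\max_tX_t$ on $\Omega$, and $\hat\zeta[\hat W]=-\infty$ otherwise. Since $\chi$ is Lipschitz and bounded by one, the last observation, (24) and (25) give
$$E'\Phi(\hat\zeta-2\eta)\ge\big(e^{\varepsilon-2\eta}(1-\eta)^2-o(1)\big)V_0\ge(1+c)V_0.\tag{26}$$

*(d) Averaging over the classes entered.* Let $\mathcal O$ be the set of classes with $\psi(Y_i(t))>0$ at some grid time. By (8), each class belongs to $\mathcal O$ with probability at most $K^{-1/2}$. Hence $|\mathcal O|\le K^{3/4}$ with probability at least $1-K^{-1/4}$.

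Condition on $\mathcal O$ and on the Brownian motions of its members. This determines the functional $\hat\zeta[\cdot]$ and the events imposed in (b). The other Brownian motions remain independent, and each has a law within $K^{-1/2}$ of Wiener measure in total variation. Since $\Phi\le K^{o(1)}$, (26) and Chebyshev's inequality show that
$$K^{-1}\sum_{j\notin\mathcal O}\Phi(\hat\zeta[\hat W_j]-2\eta)\ge V_0$$
with conditional probability at least $1-K^{-1/2}$.

Finally, follow class $i(t)$ until a time $r\in[t,t+s]$, and then change to $j\notin\mathcal O$. Under our oscillation bounds, the terms containing $\delta$ in (5) and (7) contribute $O(\delta w^2)=o(1)$ between $t$ and $T$. Therefore $\zeta'_j\ge\hat\zeta[\hat W_j]-\eta$. This proves the claim.

***Step 6. Iteration.*** Consider the routes with a single segment on $[0,2\Lambda w]$. Their final coordinates $\zeta_j$ are independent Gaussians, with mean $-\kappa\Lambda w+o(1)$ and variance $2\Lambda w+o(1)$. Thus $E\Phi(\zeta_j+h)\sim e^{\kappa h}$, which is much larger than $V_0$. So $\zeta+h$ is good with probability at least $1-K^{-1/2}$.

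Put $z_0=-h$, $z_{m+1}=\kappa z_m+\eta$ and $n=\lceil h^2\rceil$. Apply the claim $n$ times, using the shift rule. With probability at least $1-(n+1)\ell^{-\eta/4}$, the vector of best coordinates at time $2\Lambda w+nT$, lowered by $z_n$, is good. Moreover $z_n\le h^2$, and
$$z_n=-h\kappa^n+\eta\sum_{m<n}\kappa^m\ge\frac\eta2\sum_{m<n}\kappa^m\longrightarrow\infty.$$

Continue without changing class until $t_*=(n+1)T$. By (20) at $t=T-2\Lambda w$, and independence of the classes,
$$P\big(M(t_*)<z_n/2-z\big)\le\exp(-ce^z)+(n+1)\ell^{-\eta/4},\qquad0\le z\le h.\tag{27}$$

To control the rest of the lower tail, start a segment at each multiple of $T$ and use the best class on it. Each segment contributes a discounted copy of $\sigma(Z_K-\sigma)$, where $\sigma^2=x(1+\kappa)=2(x-D)=2\ell+O(h)$. This variable has $L^2$ norm $O(h)$. Hence $\|(z_n/2-M(t_*))^+\|_2\le Ch^3$.

Integrate (27) over $[0,h]$, and use the Cauchy–Schwarz inequality on the event $M(t_*)<z_n/2-h$. We get $E(z_n/2-M(t_*))^+\le C$. Thus $EM(t_*)\ge0$ for large $K$, and (6) gives
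$$u_K(D)\ge\ell+D+\log S-\varepsilon.$$
Together with (13), this proves the expansion, since $\varepsilon$ is arbitrary. The two special cases follow from $S\sim h$ when $Dh/\ell\to0$, and $S\sim\ell/D$ when $Dh/\ell\to\infty$. ∎

**Remark 1.** The following heuristic explains the term $\log S$. If matches occurred at a constant rate, the scaled queues would be independent, with density proportional to $\exp((2vq-\delta q^2)/\lambda_0)$ on $q\le b$. Choosing the loss $v$ so that one queue is negative on average gives $2bv/\lambda_0=\ell+D+o(1)$ when $D=o(\ell)$.

In the true system, a shortage of one class causes blocking in the others, which makes later shortages more likely. A shortage exceeding the usual depth by $z$ has frequency of order $e^{-z}$ and a later effect of order $e^{(1-\mu)z}$. Effects mix over a time of order $\sqrt\ell$ in the units of the proof, so depths up to $h/2$ contribute. This gives the integral in (4), with reneging supplying the damping rate $\mu$.

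**Example 1.** For $K=2$, the difference $Q_1^n-Q_2^n$ is a birth and death chain. Its stationary weights are $\prod_{j=1}^{|m|}\lambda^n/(\lambda^n+j\delta^n)$ for $|m|\le b^n$. The loss $\lambda^n-\vartheta^n$ is $\lambda^n$ times the stationary mass at $0$. Hence
$$u_2(D)=\Big(\int_0^1e^{-Dy^2/2}dy\Big)^{-1}=1+\frac D6+O(D^2)\qquad(D\to0).$$
By contrast, Theorem 2 gives $u_K(D)-u_K(0)\to D$ for each fixed $D$. With many classes, the extra loss due to impatience is thus asymptotically linear in $D$, with six times the initial slope of the double-ended queue.

We close with two comments.

First, sufficiently strong reneging makes the correction bounded. Theorem 2 holds for every sequence $D=o(\ell)$, so a diagonal argument gives
$$\lim_{r\downarrow0}\ \limsup_{K\to\infty}\big|u_K(r\ell)-(1+r)\ell-\log(1/r)\big|=0.$$

Second, we have not identified the constant term when $D/\ell$ tends to a positive limit. Heterogeneous classes and joint limits in $n$ and $K$ are also not treated here.
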